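# A SHARP THRESHOLD FOR THE SIZE OF EMPIRICAL SADDLEPOINT AND BOOTSTRAP TESTS BASED ON STANDARDIZED MEANS

Claude

*Autonomous unpublished manuscript*

We determine how small a $p$-value can be trusted when the upper tail of a standardized mean, with known variance, is estimated by the bootstrap or the empirical saddlepoint. The observations are assumed to have an exponential moment, and $\lambda$ denotes the exponential decay rate of their standardized lower tail. At levels $\exp(-s\sqrt n)$ with $0<s<2\lambda$, the ratio of true size to nominal level has an explicit finite limit. For $s>2\lambda$ it is exponentially large in $\sqrt n$ along a subsequence, and for all large $n$ if the lower tail is regular. We also find the logarithm of the size whenever $\log n\ll\log(1/\alpha)\ll n$. For the bootstrap, the limit extends to smooth functions of means, and the threshold remains sharp for standardized smooth functions.

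## 1. Introduction.

Let $X_1,\dots,X_n$ be a sample from a distribution $F$ whose moment generating function is finite near the origin. When the variance $\sigma^2$ is known, an upper tail test for the mean $\mu$ is based on $T=(\bar X-\mu)/\sigma$. The function $\mathrm P(T\ge a)$ can be estimated by the bootstrap or the empirical saddlepoint, and evaluating the estimate at $a=T$ gives a $p$-value $p$. One would like

$$\mathrm P(p\le\alpha)\approx\alpha \tag{1.1}$$

for very small levels $\alpha=e^{-L}$. We call the left side, computed for a fixed null distribution $F$, the size of the test.

Jing, Feuerverger and Robinson (1994) showed that these estimates have relative error $o_p(1)$ for $\sqrt na=o(n^{1/3})$, that is, for $L=o(n^{2/3})$. This does not give (1.1), since the estimates may fail on a set of probability far above $\alpha$. Robinson and Skovgaard (1998) bounded the probability of that set, for means and for smooth functions of means. Their bound is as small as the tail being estimated for deviations up to about $n^{1/6}$, which supports (1.1) for $L$ up to about $n^{1/3}$. They point out that they cannot obtain this for larger deviations.

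Here we study the size directly, and so find how far the guarantee (1.1) can be extended by any method. Take $\mu=0$ and $\sigma=1$, and suppose for the moment that $\log\mathrm P(X\le-y)\sim-\lambda y$. If $\alpha\to0$ and $L/\sqrt n\to s<2\lambda$, we prove that

$$\mathrm P(p\le\alpha)/\alpha\to\exp\{(\kappa_3^2-\tfrac23\kappa_4)s^2\}, \tag{1.2}$$

where $\kappa_j$ is the $j$th cumulant. For $\log n\ll L\ll n$ we prove that

$$-\log\mathrm P(p\le\alpha)\sim\min_{m\ge0}\Big\{\lambda m\sqrt n+\frac L{1+m^2}\Big\}. \tag{1.3}$$

The minimizer jumps from $0$ to $1$ at $L=2\lambda\sqrt n$, and for $L\gg\sqrt n$ the minimum is only of order $(nL)^{1/3}$. The normal approximation gives size $\alpha^{1+o(1)}$ throughout this range, so beyond the threshold it is exponentially better than both empirical methods. This happens well inside the range in which their relative errors tend to zero in probability.

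There is a simple heuristic for (1.3). One observation near $-m\sqrt n$ has probability about $\exp(-\lambda m\sqrt n)$ and multiplies the sample variance by $1+m^2$. It contributes almost nothing to the far upper tail of the resampled mean. Standardization therefore divides the critical value by $\sqrt{1+m^2}$.

The closest results known to us concern the Studentized mean. Fan, Hall and Yao (2007) justified bootstrap calibration for $L=o(\sqrt n)$ with bounded data. Liu and Shao (2014) obtained this range for false discovery rates under sub-Gaussian tails, or after truncation, and argued that large sample moments limit the ordinary bootstrap. The phase transition in their title concerns normal calibration at $L\asymp n^{1/3}$. Delaigle, Hall and Jin (2011) treat a critical value computed from an independent sample, with an additive remainder no smaller than $\exp(-n^{3/8})$. Chernozhukov and Chetverikov (2026) and Wu, Guo and Zhou (2026) reach $L=o(n^{1/3})$ for the multiplier bootstrap in high dimensions. Relative errors for typical samples are studied by Hall (1990), Wood (2000) and Field and Robinson (2013).

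The combination of cumulants in (1.2) is familiar from coverage expansions at fixed levels [Hall (1992)]. The dominance of one summand in large deviations with stretched exponential tails, here those of $X^2$, goes back to Nagaev (1969). We know of no earlier version of the threshold or of (1.3).

Section 2 establishes the threshold for means and for smooth functions of means. Section 3 treats smaller levels, and shows that the size is $\alpha^{1+o(1)}$ at all moderate deviation levels exactly when the lower tail is sub-Gaussian. Section 4 proves three lemmas on tail probabilities. No density or nonlattice condition is used.

## 2. Main results.

### 2.1. Notation.

Let $X,X_1,X_2,\dots$ be independent vectors in $\mathbf R^d$ with distribution $F$ and nonsingular variance matrix. After an affine change of variables, $\mathrm EX=0$ and $\operatorname{var}X=I$. Throughout the paper we assume that

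$$\mathrm E\exp(c_0|X|)<\infty\quad\text{for some }c_0>0. \tag{2.1}$$

Write $\bar X$ and $\hat\Sigma$ for the mean and variance of the empirical distribution. Let $\bar Z$ be the mean of a bootstrap sample of size $n$, and let $\tilde{\mathrm P}$ denote probability given the data.

Following Robinson and Skovgaard (1998), the statistic is $T=g(\bar X;0,I)$, where $g(x;\mu,\Sigma)$ is a real Borel function. We assume that, on an open set containing every point $(0;0,\Sigma)$ with $\Sigma$ positive definite, $g$ is three times continuously differentiable in all arguments and

$$g(\mu;\mu,\Sigma)=0,\qquad \ell^T\Sigma\ell=1,\qquad\text{where }\ell=\ell(\mu,\Sigma)=g'(\mu;\mu,\Sigma). \tag{2.2}$$

Derivatives $g'$ and $g''$ refer to $x$. Smoothness is required at every $\Sigma$ because $\hat\Sigma$ will not always be near $I$. The bootstrap tail and $p$-value are

$$\tilde Q(a)=\tilde{\mathrm P}\big(g(\bar Z;\bar X,\hat\Sigma)\ge a\big),\qquad\tilde p=\tilde Q(T).$$

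The *univariate case* is $d=1$ and $g=(x-\mu)/\sigma$. In this case put $\hat K(t)=\log(n^{-1}\sum e^{tX_i})$. If $a>0$ and $\bar X+\hat\sigma a<\max X_i$, let $\hat t$ solve $\hat K'(\hat t)=\bar X+\hat\sigma a$, and put $\hat H(a)=\hat t\hat K'(\hat t)-\hat K(\hat t)$. The empirical saddlepoint approximation is

$$\hat Q(a)=1-\Phi\Big(r-\frac{\log\psi}r\Big),\qquad r=\sqrt{2n\hat H(a)},\qquad\psi=\frac r{\hat t\sqrt{n\hat K''(\hat t)}}. \tag{2.3}$$

Since $\hat Q$ need not be monotone or defined everywhere, we let $\hat p$ be its infimum over those $a\le T$ at which it is defined. If there are none, $\hat p=1$. If $\hat\sigma=0$, both $p$-values are set to $1$.

The level $\alpha=e^{-L}$ depends on $n$, and $\tau=\sqrt{2L/n}$. We write $x^\pm=\max(\pm x,0)$. The positive constants $c$ and $C$ may change between appearances, and inequalities are asserted for large $n$.

### 2.2. Univariate results.

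Let $\lambda=\sup\{t:\mathrm Ee^{-tX}<\infty\}\in(0,\infty]$. Equivalently,

$$\limsup_{y\to\infty}y^{-1}\log\mathrm P(X\le-y)=-\lambda. \tag{2.4}$$

We call the lower tail *regular* if $\lambda<\infty$ and (2.4) holds as a limit. For $\lambda<\infty$ define

$$J(s)=\min_{m\ge0}\Big\{\lambda m+\frac s{1+m^2}\Big\}=s-\max_{m\ge0}\,m\Big\{\frac{sm}{1+m^2}-\lambda\Big\}. \tag{2.5}$$

The function $m/(1+m^2)$ increases to its maximum $1/2$ at $m=1$. Hence $J(s)=s$ for $s\le2\lambda$. For $s>2\lambda$ we have $J(s)<s$, with a minimizer $m\ge1$. As $s\to\infty$, $J(s)\sim\frac32(2\lambda^2s)^{1/3}$.

**THEOREM 1.** *In the univariate case, assume (2.1) and let $p$ be either $\tilde p$ or $\hat p$. Suppose that $\alpha\to0$ and $L/\sqrt n\to s\in[0,\infty)$.*

(i) *If $s<2\lambda$, then $\mathrm P(p\le\alpha)/\alpha\to\exp\{(\kappa_3^2-\frac23\kappa_4)s^2\}$.*

(ii) *If $s>2\lambda$, then*
$$\limsup_{n\to\infty}n^{-1/2}\log\{\mathrm P(p\le\alpha)/\alpha\}=s-J(s)>0.$$
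*The upper limit is a limit if the lower tail is regular.*

We make no claim about a limit of the ratio at $s=2\lambda$. The proof is given at the end of Section 2.3.

REMARK. Let $X=(k-Y)/\sqrt k$, where $Y$ is gamma with shape $k$ and unit scale. Then $\lambda=\sqrt k$ and $\kappa_3^2=\frac23\kappa_4$. The ratio of size to level tends to $1$ for every $s<2\sqrt k$, and is exponentially large for every $s>2\sqrt k$. If about $e^{s\sqrt n}$ independent true hypotheses of this kind are tested by Bonferroni's method at overall level $\beta$, with $s>0$, the probability of a false rejection tends to $1-e^{-\beta}$ in the first case and to $1$ in the second.

### 2.3. Multivariate results.

Let $\mathcal U$ be the set of unit vectors in the directions $\ell(0,I+S)$, with $S$ nonnegative definite, and put

$$\lambda=\inf_{u\in\mathcal U}\sup\{t:\mathrm E\exp(-tu^TX)<\infty\}.$$

For a distribution $G$ with mean $\mu$ near $0$ and variance $\Sigma$ near $I$, put

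$$\gamma(G)=\tfrac16\int\{\ell^T(x-\mu)\}^3\,dG(x)+\tfrac12(\Sigma\ell)^Tg''(\mu;\mu,\Sigma)\,\Sigma\ell .$$

This is a continuously differentiable function of the moments of order at most three. Let $F_t$ have density proportional to $\exp\{t\,\ell(0,I)^Tx\}$ with respect to $F$, and let $\dot\gamma$ be the derivative of $\gamma(F_t)$ at $t=0$.

**THEOREM 2.** *Assume (2.1) and the conditions on $g$ in Section 2.1. Suppose that $\alpha\to0$ and $L/\sqrt n\to s\in[0,\infty)$.*

(i) *If $s<2\lambda$, then $\mathrm P(\tilde p\le\alpha)/\alpha\to\exp(-4\dot\gamma s^2)$.*

(ii) *If $s>2\lambda$ and $\mathcal U$ consists of one vector $u$, then*
$$\limsup_{n\to\infty}n^{-1/2}\log\{\mathrm P(\tilde p\le\alpha)/\alpha\}=s-J(s)>0.$$
*The upper limit is a limit if $u^TX$ has a regular lower tail.*

REMARK. Part (ii) applies to $g=\{f(x)-f(\mu)\}/\{f'(\mu)^T\Sigma f'(\mu)\}^{1/2}$, for any smooth $f$ with nonzero gradient at the mean.

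Studentized statistics are included by taking $X$ to consist of the observations and their products, and dividing $g$ by $(\ell^T\Sigma\ell)^{1/2}$. This divisor equals $1$ at the true and at the empirical moments. For the Studentized mean of a standardized variable $Y$ taking at least three values, (2.1) makes $Y$ sub-Gaussian, so $\lambda=\infty$. Here $\gamma=-\kappa_3/3$, and the ratio tends to $\exp\{(\frac43\kappa_4-2\kappa_3^2)s^2\}$ for every $s$.

To prove the theorem we separate the large observations from the rest. Put

$$\rho=n^{-1/4},\qquad b=n^{1/12},\qquad\mathcal I=\{i:|X_i|>b\},\qquad A=\sum_{i\in\mathcal I}|X_i|.$$

Let $F'$ be the law of $X$ given $|X|\le b$. Its moments of any fixed order are within $O(e^{-cb})$ of those of $F$. Set $X_i'=X_i$ for $i\notin\mathcal I$, and draw $X_i'$ independently from $F'$ for $i\in\mathcal I$. The $X_i'$ are then a sample from $F'$, independent of the $\sigma$-field $\mathcal O$ generated by $\mathcal I$ and $(X_i)_{i\in\mathcal I}$. Write $\hat F'$, $T'$, $\tilde Q'$ and $\tilde p'$ for the empirical distribution, statistic, bootstrap tail and $p$-value of this sample.

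If $f\ge0$ and $\mathrm E\exp\{f(X)+c|X|\}<\infty$, then for some $c'>0$,

$$\mathrm E\Big[\exp\sum_{i\in\mathcal I}f(X_i);\ \mathcal I\ne\emptyset\Big]\le(1+Ce^{-cb})^n-1\le e^{-c'b}. \tag{2.6}$$

In particular, $\mathrm P(A>y)\le e^{-cy}$. We also use Bernstein's inequality in the following form. For the mean $\bar Y$ of $n$ independent vectors with bounded second moments and norms at most $Cn^{1/4}$,

$$\mathrm P(|\bar Y-\mathrm E\bar Y|>y)\le C\exp\{-cny^2/(1+n^{1/4}y)\}. \tag{2.7}$$

The next two lemmas are proved in Section 4. They hold along arbitrary sequences, and therefore uniformly over samples which satisfy their hypotheses uniformly.

**LEMMA 1.** *There is a constant $\gamma_4$ such that, with*
$$q(a)=\{1-\Phi(\sqrt na)\}\exp\{n\gamma(F)a^3+n\gamma_4a^4\},$$
*the following hold uniformly in $0\le a\le R\rho$, for each fixed $R$.*

(a) *Let $G_n$ be distributions on $\{|x|\le b\}$, with means $\mu_n$ and variances $\Sigma_n$, whose moments of order at most four converge to those of $F$. The mean $\bar Y$ of $n$ independent draws from $G_n$ satisfies*
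$$\mathrm P\big(g(\bar Y;\mu_n,\Sigma_n)\ge a\big)=q(a)\exp\big[na^3\{\gamma(G_n)-\gamma(F)\}+o(1)\big].$$

(b) *We have $\mathrm P(T'\ge a)\sim q(a)$. Conditionally on $T'\ge a$,*
$$\gamma(\hat F')-\gamma(F)=a\dot\gamma+o_p(\rho).$$

Differentiation shows that, on the same range,

$$-(\log q)'(a)\asymp\sqrt n+na. \tag{2.8}$$

**LEMMA 2.** *Consider a sequence of nonrandom samples, unit vectors $u$ and numbers $B>0$. Put $\xi_i=\max(u^TX_i,-B)$ and $\zeta_i=\xi_i-u^TX_i$. Let $\bar\xi$ and $\sigma_\xi^2$ be the empirical mean and variance of the $\xi_i$. Suppose that*
$$L\to\infty,\qquad\sigma_\xi\ge\tfrac12,\qquad\tau(B+\bar\xi)\to0,\qquad n^{-1}\sum\zeta_i^2=o(L).$$
*Then, for fixed $0<\eta<1/2$ and large $n$,*
$$\tilde{\mathrm P}\Big(u^T(\bar Z-\bar X)\ge(1-2\eta)\tau\sigma_\xi,\ \ |\bar Z-\bar X|\le2\tau(\operatorname{tr}\hat\Sigma)^{1/2}\Big)>\alpha .$$

PROOF OF THEOREM 2. Call the primed sample *good* if its moments of order at most three are within $R\rho$ of those of $F$, and its fourth moments are within $1/b$. Let $\mathcal R$ be the event that it is good and $A\le R\sqrt n$. By Bernstein's inequality, the condition on fourth moments fails with probability at most $\exp(-cn^{7/12})$. So by (2.6) and (2.7) we can fix $R$ such that the sample fails to be good, or $A>R\sqrt n$, with probability

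$$\mathrm P(\mathcal R^c)\le\exp\{-(s+2)\sqrt n\}.$$

On $\mathcal R$ we have $T'=O(\rho)$ and $|T-T'|\le CA/n=o(\rho)$.

STEP 1 (no large observations). For fixed real $y$, define $a_y$ by $q(a_y)=\alpha e^y$. Then $a_y\sim\tau$ and $na_y^4\to4s^2$. For a good sample, Lemma 1(a) gives

$$\tilde Q'(a_y)=\alpha\exp\big[y+na_y^3\{\gamma(\hat F')-\gamma(F)\}+o(1)\big].$$

The middle term is eventually bounded by a constant not depending on $y$. Since $\tilde Q'$ is nonincreasing, $\tilde p'\le\alpha$ forces $T'\ge a_{y_0}$ for any sufficiently large fixed $y_0$.

By Lemma 1(b), this last event has probability $O(\alpha)$, and conditionally on it the middle term tends to $4\dot\gamma s^2$ in probability. Thus, if $y_1<-4\dot\gamma s^2<y_2\le y_0$, the inclusions

$$\{T'\ge a_{y_1}\}\subset\{\tilde p'\le\alpha\}\subset\{T'\ge a_{y_2}\}$$

hold apart from sets of probability $o(\alpha)$. Now $\mathrm P(T'\ge a_y)\sim\alpha e^y$. The event $\mathcal I=\emptyset$ is independent of the primed sample and has probability tending to $1$. Therefore

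$$\mathrm P(\tilde p\le\alpha,\ \mathcal I=\emptyset)\sim\alpha\exp(-4\dot\gamma s^2). \tag{2.9}$$

STEP 2 ($0<A\le\varepsilon\sqrt n$). Work on $\mathcal R$. Let $k=|\mathcal I|\le A/b$, and let $G$ be the empirical distribution of the remaining $n-k$ observations. Its moments of order $j$ differ from those of $\hat F'$ by $O(kb^j/n)=O(b^{j-1}/\sqrt n)$. Hence Lemma 1(a) applies to $G$, with $\gamma(G)-\gamma(F)=O(\rho)$. Its mean and variance satisfy

$$|\bar X-\mu_G|\le CA/n,\qquad\|\hat\Sigma-\Sigma_G\|\le CA^2/n.$$

Since $g(\mu;\mu,\Sigma)=0$ for all $\Sigma$, we have, for $x$ near $0$,

$$|g(x;\bar X,\hat\Sigma)-g(x;\mu_G,\Sigma_G)|\le C\big(|\bar X-\mu_G|+|x-\mu_G|\,\|\hat\Sigma-\Sigma_G\|\big).$$

A bootstrap sample avoids $\mathcal I$ with probability $(1-k/n)^n\ge e^{-2k}$, and it is then a sample of size $n$ from $G$. Restricting further to $|\bar Z-\mu_G|\le R'\rho$ and using (2.7), we obtain

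$$\tilde p\ge e^{-2k}\big\{c\,q\big((T')^++\delta\big)-Ce^{-cR'\sqrt n}\big\},\qquad\delta=C(A/n+R'\rho A^2/n).$$

Fix $R'$ so that the subtracted term is $o\{q((T')^++\rho)\}$. With a constant independent of $\varepsilon$, we then have $\delta\le C\varepsilon An^{-3/4}$, and this is at most $\rho$ for small $\varepsilon$. By (2.8), the shift $\delta$ lowers $\log q$ by at most $C\varepsilon A$. Since $1\le k\le A/b$, it follows that

$$\tilde p\ge e^{-C\varepsilon A}\,q\big((T')^+\big).$$

By Lemma 1(b), the probability that the primed sample is good and $q((T')^+)\le y$ is at most $Cy$, for all $y>0$. Condition on $\mathcal O$ and apply (2.6), with $\varepsilon$ fixed and small. This gives

$$\mathrm P(\tilde p\le\alpha,\ \mathcal R,\ 0<A\le\varepsilon\sqrt n)\le C\alpha\,\mathrm E[e^{C\varepsilon A};A>0]\le\alpha e^{-cb}. \tag{2.10}$$

STEP 3 (observations of order $\sqrt n$). If $s=0$, then $\mathrm P(A>\varepsilon\sqrt n)\le\alpha e^{-cb}$ and nothing more is needed. Suppose that $s>0$. Put

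$$S=\frac1n\sum_{i\in\mathcal I}X_iX_i^T,\qquad M=\frac1{\sqrt n}\sup_{u\in\mathcal U}\sum_{i\in\mathcal I}(u^TX_i)^-,$$

and let $u$ be the direction of $\ell(0,I+S)$. On $\mathcal R$ we have $\|S\|\le R^2$, $\bar X=O(\rho)$ and $\hat\Sigma=I+S+o(1)$. By (2.2) and compactness,

$$g(\bar X+x;\bar X,\hat\Sigma)=\frac{u^Tx}{\sqrt{1+u^TSu}}+o(|x|), \tag{2.11}$$

uniformly on $\mathcal R$ as $n\to\infty$ and $x\to0$.

Write $u^TSu=S_++S_-$, according to the sign of $u^TX_i$, so that $S_-\le M^2$. Lemma 2 applies with $B=b$, and $\sigma_\xi^2\ge1+S_+-o(1)$. Moreover,

$$\frac{1+S_+}{1+S_++S_-}\ge\frac1{1+M^2}.$$

Thus $\tilde Q\{(1-3\eta)\tau/\sqrt{1+M^2}\}>\alpha$, and rejection forces $T'\ge(1-4\eta)\tau/\sqrt{1+M^2}$. As $\eta$ is arbitrary, Lemma 1(b) gives, with a nonrandom remainder,

$$\mathrm P(\tilde p\le\alpha,\ \mathcal R\mid\mathcal O)\le\exp\Big\{-\frac L{1+M^2}+o(\sqrt n)\Big\}. \tag{2.12}$$

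Let $0<\lambda'<\lambda''<\lambda$ and $3c=c_0(1-\lambda'/\lambda'')$. By Hölder's inequality, $\mathrm E\exp\{\lambda'(u^TX)^-+3c|X|\}<\infty$ for every $u\in\mathcal U$. Apply (2.6) at each point of a finite $(c/\lambda')$-net of $\mathcal U$ to obtain

$$\mathrm E\exp(\lambda'\sqrt nM+cA)\le C. \tag{2.13}$$

If $s<2\lambda$, choose $\lambda'>s/2$. Since $1/(1+M^2)\ge1-M/2$, (2.12) and (2.13) give

$$\mathrm P(\tilde p\le\alpha,\ \mathcal R,\ A>\varepsilon\sqrt n)\le\alpha\exp\{-c\varepsilon\sqrt n+o(\sqrt n)\}.$$

Together with (2.10), this shows that

$$\mathrm P(\tilde p\le\alpha,\ \mathcal I\ne\emptyset)\le\alpha e^{-cb}\qquad\text{if }s<2\lambda. \tag{2.14}$$

The proof of (2.14) used only $L/\sqrt n\to s$, and not $\alpha\to0$. Part (i) follows from (2.9) and (2.14).

For any $s>0$, (2.13) bounds $\mathrm E\exp\{-L/(1+M^2)\}$ by

$$C\exp\Big[-\min_{m\ge0}\big\{\lambda'\sqrt nm+L/(1+m^2)\big\}\Big].$$

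Using (2.12) and letting $\lambda'\uparrow\lambda$ gives the upper bound in (ii).

STEP 4 (the lower bound). Let $\mathcal U=\{u\}$ and $s>2\lambda$, and let $m\ge1$ attain $J(s)$. Consider the event

$$\mathcal E=\mathcal R\cap\Big\{\mathcal I=\{n\},\ \ u^TX_n\le-m\sqrt n,\ \ T'\ge\frac{(1+3\eta)\tau}{\sqrt{1+m^2}}\Big\}.$$

By independence and Lemma 1(b),

$$\mathrm P(\mathcal E)\ge\mathrm P(u^TX\le-m\sqrt n)\exp\Big\{-\frac{(1+3\eta)^2L}{1+m^2}+o(\sqrt n)\Big\}-\mathrm P(\mathcal R^c).$$

By monotonicity, (2.4) for $u^TX$ also holds along $y=m\sqrt n$. Since $\eta$ can be arbitrarily small, it remains to show that $\tilde p\le\alpha$ on $\mathcal E$.

Resample the original and primed samples with the same indices. Let $\nu$ count the occurrences of index $n$, and put $\Delta=\bar Z'-\bar X'$. Then

$$\bar Z-\bar X=\Delta+(\nu-1)(X_n-X_n')/n .$$

For large fixed $R'$, outside a set of bootstrap probability $o(\alpha)$,

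$$\nu\le\sqrt{n/\log n},\qquad|\Delta|\le R'\rho,\qquad u^T\Delta\le(1+\eta)\tau .$$

The first bound follows from $\tilde{\mathrm P}(\nu\ge j)\le1/j!$, and the second from (2.7). The third is Bernstein's inequality for summands with variance $1+o(1)$ and bound $2b=o(1/\tau)$.

When these bounds hold, $\bar Z-\bar X\to0$. Since $m^2\le u^TSu\le R^2$, (2.11) gives

$$g(\bar Z;\bar X,\hat\Sigma)\le\frac{(1+\eta)\tau}{\sqrt{1+m^2}}-\frac{c\nu}{\sqrt n}+o\Big(\rho+\frac\nu{\sqrt n}\Big)\le\frac{(1+2\eta)\tau}{\sqrt{1+m^2}}<T.$$

Hence $\tilde p=o(\alpha)$ on $\mathcal E$. □

The transfer to the empirical saddlepoint needs one more lemma, also proved in Section 4.

**LEMMA 3.** *Consider the univariate case.*

(a) *For large $n$, every sample satisfies $\tilde p\le n\hat p$.*

(b) *If $\log n\ll L\ll n$ and $\varepsilon>0$, then, outside an event of probability at most $e^{-cn}$, $\tilde p\le\alpha^{1+4\varepsilon}$ implies $\hat p\le\alpha$.*

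PROOF OF THEOREM 1. Here $\mathcal U=\{1\}$ and $\gamma(F_t)=K'''(t)/\{6K''(t)^{3/2}\}$, where $K$ is the cumulant generating function of $X$. Thus $4\dot\gamma=\frac23\kappa_4-\kappa_3^2$, and Theorem 2 gives both statements for $\tilde p$. Lemma 3 and the continuity of $J$ give (ii) for $\hat p$.

For (i), Lemma 3(a) and (2.14) at level $n\alpha$ show that $\mathrm P(\hat p\le\alpha,\mathcal I\ne\emptyset)=o(\alpha)$.

On $\mathcal R\cap\{\mathcal I=\emptyset\}$, the derivatives of $\hat K$ up to order four are bounded for $|t|\le C\rho$, and the fifth is $O(b)$. The expansion in the proof of Lemma 1 uses the exact saddlepoint when $g$ is linear. It gives $r\sim\sqrt na$ and $\tilde Q(a)\sim1-\Phi(r)$, uniformly in $0<a\le C\rho$. Also $\log\psi=O(a)$, so the correction to $r$ in (2.3) is $O(n^{-1/2})$. Hence $\hat Q(a)\sim\tilde Q(a)$ uniformly on this range.

It follows that $\hat p\sim\tilde p$ on this event when $T>0$. When $T\le0$, neither test rejects. Apply (2.9) at levels $\alpha e^{\pm\varepsilon}$ and let $\varepsilon\downarrow0$. □

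## 3. Levels below the threshold.

In this section we consider the univariate case and find the logarithm of the size with no regularity condition on the tails.

### 3.1. Notation and main result.

Define

$$V=\Big\{\frac1n\sum_{i=1}^n(X_i^-)^2-\mathrm E(X^-)^2\Big\}^+,\qquad\Psi(L)=-\log\mathrm E\exp\Big(-\frac L{1+V}\Big).$$

The function $\Psi$ depends on $n$. It is increasing and concave, with $0\le\Psi(L)\le L$. Multiplying $L$ by $1+O(\varepsilon)$ therefore multiplies $\Psi(L)$ by $1+O(\varepsilon)$.

**THEOREM 3.** *In the univariate case, assume (2.1) and let $p$ be either $\tilde p$ or $\hat p$. If $\log n\ll L\ll n$, then*
$$-\log\mathrm P(p\le\alpha)\sim\Psi(L).$$

**COROLLARY.** *In the univariate case, assume (2.1) and let $p$ be either $\tilde p$ or $\hat p$.*

(a) *If the lower tail is regular and $\log n\ll L\ll n$, then (1.3) holds. If also $L\gg\sqrt n$, then*
$$-\log\mathrm P(p\le\alpha)\sim\tfrac32(2\lambda^2nL)^{1/3}.$$

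(b) *We have $\mathrm P(p\le\alpha)=\alpha^{1+o(1)}$ for every sequence with $1\ll L\ll n$ if and only if $\mathrm E\exp\{c(X^-)^2\}<\infty$ for some $c>0$.*

(c) *If the lower tail is regular and $\omega=\operatorname{ess\,sup}X<\infty$, then*
$$-\log\mathrm P(\tilde p=0)\sim\tfrac32(\lambda\omega n)^{2/3}.$$

REMARK. Take $X=1-Y$ with $Y$ standard exponential, as in a test for a decrease in mean lifetime. Under the null hypothesis, the bootstrap $p$-value, computed without Monte Carlo error, is exactly zero with probability $\exp\{-(\frac32+o(1))n^{2/3}\}$.

We first record two bounds for $\Psi$. Fix $0<\varepsilon<1$ and $0<\lambda'<\lambda$. Bernstein's inequality for the terms with $X_i\ge-b$ shows that $V\le\varepsilon+M^2$ outside an event of probability $\exp(-cn^{5/6})$. So (2.13) gives

$$e^{-\Psi(L)}\le\exp(-cn^{5/6})+C\exp\Big[-\min_{m\ge0}\Big\{\lambda'\sqrt nm+\frac L{1+\varepsilon+m^2}\Big\}\Big]. \tag{3.1}$$

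In particular, $L\gg\log n$ implies $\Psi(L)\gg\log n$. In the other direction, the law of large numbers for the first $n-1$ observations gives, for all $m>0$,

$$e^{-\Psi(L)}\ge\tfrac12\,\mathrm P(X\le-m\sqrt n)\exp\{-L/(1-\varepsilon+m^2)\}. \tag{3.2}$$

**LEMMA 4.** *Suppose that $\log n\ll L=O(n)$ and $\Psi=\Psi(L)=o(n)$. Put $\mathcal D=\{\bar X\sqrt{1+V}\ge\tau\}$. Fix $\varepsilon>0$ and then a sufficiently large $B$. Let $\mathcal N$ be an event of probability at least $1/2$ which is determined by, and decreasing in, the variables $X_i1\{X_i>B\}$. Then, for large $n$,*
$$e^{-(1+\varepsilon)\Psi}\le\mathrm P(\mathcal D\cap\mathcal N)\le\mathrm P(\mathcal D)\le e^{-(1-\varepsilon)\Psi}.$$

PROOF OF THEOREM 3. By Lemma 3 it suffices to treat $\tilde p$. Events of probability $e^{-cn}$ can be discarded throughout.

For the upper bound on the size, take $\xi_i=\max(X_i,-B)$ with $B$ large and fixed. We may assume that

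$$\bar\xi^{\,2}\le\varepsilon,\qquad n^{-1}\sum\xi_i^2\ge1-\varepsilon,\qquad n^{-1}\sum(\xi_i^-)^2\ge\mathrm E(X^-)^2-\varepsilon .$$

Then $\sigma_\xi^2\ge1-2\varepsilon$ and

$$\hat\sigma^2\le\sigma_\xi^2+V+2\varepsilon\le\sigma_\xi^2(1+V)/(1-2\varepsilon).$$

The event $1+V>L/\log n$ has probability at most $ne^{-\Psi(L)}$ by Markov's inequality, so it too can be discarded. On its complement $n^{-1}\sum\zeta_i^2\le1+V=o(L)$, and Lemma 2 applies. Rejection then implies $\hat\sigma\bar X>(1-2\varepsilon)\tau\sigma_\xi$, and hence

$$\bar X\sqrt{1+V}\ge(1-2\varepsilon)^{3/2}\tau.$$

Lemma 4 gives the upper bound.

For the lower bound put $\varphi(x)=e^x-1-x$. Chernoff's bound and $\log y\le y-1$ give

$$\tilde p\le\exp\Big\{-n\tau\hat\sigma\bar X+\sum\varphi(\tau X_i)\Big\}. \tag{3.3}$$

We split the sum into three parts, with $B$ large and fixed. The terms with $|X_i|\le B$ contribute at most $(1+\varepsilon)L$, except with probability $e^{-cn}$.

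Let $\mathcal N$ be the event that the terms with $X_i>B$ contribute at most $\varepsilon L$. Their expected sum is at most $L\,\mathrm E[X^2e^{\tau X};X>B]\le\varepsilon L/2$. So $\mathcal N$ satisfies the conditions of Lemma 4.

For $x<0$ we have $\varphi(\tau x)\le\min(\tau|x|,\tau^2x^2/2)$. With $c=c_0/2$, this gives

$$\mathrm E\exp\big[c\tau^{-1}\varphi(\tau X)1\{X<-B\}\big]\le1+\tfrac12c\tau\,\mathrm E[X^2e^{c|X|};X<-B]\le1+\tfrac14c\tau\varepsilon .$$

The terms with $X_i<-B$ therefore contribute more than $\varepsilon L$ with probability at most $\exp\{-c\varepsilon L/(2\tau)\}=o(e^{-2L})$.

Finally, $\hat\sigma^2\ge1+V-\varepsilon$ except with probability $e^{-cn}$. This follows from Chernoff bounds for $\bar X$ and for lower deviations of the means of $(X_i^+)^2$ and $(X_i^-)^2$.

Apart from these exceptional events, on $\mathcal N\cap\{\bar X\sqrt{1+V}\ge(1+3\varepsilon)\tau\}$ the exponent in (3.3) is at most $-2(1+2\varepsilon)L+(1+3\varepsilon)L<-L$, for small $\varepsilon$. Lemma 4 completes the proof. □

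### 3.2. Proofs of the lemma and corollary.

We use the inequality of Harris (1960). For independent real variables, two decreasing events are positively correlated, while an increasing and a decreasing event are negatively correlated.

We also use Cramér's moderate deviation theorem [see Petrov (1995)]. For a centered distribution with variance $\sigma^2>0$ and an exponential moment, $\log\mathrm P(\bar X\ge a)\sim-na^2/(2\sigma^2)$ when $a\downarrow0$ and $na^2\to\infty$.

PROOF OF LEMMA 4. It suffices to prove the bounds for small $\varepsilon$, with $C\varepsilon$ in place of $\varepsilon$ and $C$ absolute. Put $v_j=(1+\varepsilon)^j$ and $\pi_j=\mathrm P(1+V\ge v_j)$. Let $j_0=O(\log n)$ be the first index with $v_j\ge L$. For $0<\theta\le1$, concavity gives

$$\pi_je^{-\theta L/v_j}\le e^{-\Psi(\theta L)}\le e^{-\theta\Psi}.$$

By Chernoff's bound, $\mathrm P(\bar X\ge a)\le e^{-(1-\varepsilon)na^2/2}+e^{-cn}$ for all $a>0$. Since $V$ is nonincreasing in each observation, Harris's inequality yields

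$$\mathrm P(\mathcal D)\le\pi_{j_0}+\sum_{j<j_0}\pi_j\,\mathrm P\big(\bar X\ge\tau/\sqrt{v_{j+1}}\big)\le C(j_0+1)\big(e^{-(1-2\varepsilon)\Psi}+e^{-cn}\big).$$

This proves the upper bound.

For the lower bound, note that $e^{-\Psi}\le e\sum_{j\le j_0}\pi_je^{-L/v_{j+1}}$. Hence, for some $j$, the pair $v=v_j$, $\pi=\pi_j$ satisfies

$$-\log\pi+L/v\le(1+2\varepsilon)\Psi. \tag{3.4}$$

Let $Y_i=X_i$ if $|X_i|>B$, and $Y_i=\mathrm E(X\mid|X|\le B)$ otherwise. Then $\mathrm EY_i=0$. Take $B$ so large that $\mathrm EY_i^2\le\varepsilon^2$ and $\mathrm P(|X|>B)\le\varepsilon/2$. With $V_B=n^{-1}\sum X_i^21\{X_i<-B\}$, we have $|V-V_B|\le\varepsilon$ except with probability $e^{-cn}$.

Let $\mathcal E$ be the event that $\mathcal N$ occurs, at most $\varepsilon n$ observations exceed $B$ in modulus, and

$$1+V_B\ge v-\varepsilon,\qquad\bar Y\ge-3\varepsilon\sqrt{\Psi/n}.$$

This event is determined by the $Y_i$. Its last condition fails with probability at most $e^{-4\Psi}$, by Chernoff's bound and $\Psi=o(n)$. By Harris's inequality and (3.4),

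$$\mathrm P(\mathcal E)\ge\pi/2-e^{-4\Psi}-e^{-cn}\ge\pi/3.$$

Given the $Y_i$, on $\mathcal E$ the sum $\sum(X_i-Y_i)$ consists of between $(1-\varepsilon)n$ and $n$ independent terms. They have a fixed, centered, bounded distribution with variance at least $1-\varepsilon^2$. Put

$$a=(1+2\varepsilon)\tau/\sqrt v+3\varepsilon\sqrt{\Psi/n}.$$

As $L/v\le2\Psi$, we have $a\to0$ and $na^2\to\infty$. By Cramér's theorem, the sum exceeds $na$ with conditional probability at least $\exp(-L/v-C\varepsilon\Psi)$.

In that case $\bar X\ge(1+2\varepsilon)\tau/\sqrt v$. If also $|V-V_B|\le\varepsilon$, then $1+V\ge(1-2\varepsilon)v$, and $\mathcal D$ occurs. The result now follows from (3.4). □

PROOF OF THE COROLLARY. Suppose that the lower tail is regular. We claim that

$$\Psi(L)\sim\sqrt n\,J(L/\sqrt n)\qquad\text{for }\log n\ll L=O(n). \tag{3.5}$$

The right side is $O(n^{2/3})$, so the lower bound follows from (3.1). For the upper bound use $\Psi(L)\le L$ when $L\le2\lambda\sqrt n$, and otherwise use (3.2) at the minimizer $m\ge1$. This proves (3.5), and (a) follows from Theorem 3.

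For (b), suppose first that $(X^-)^2$ has an exponential moment. Then $\mathrm P(V>\varepsilon)\le e^{-cn}$, so $\Psi(L)\sim L$. By passing to subsequences, we may apply Theorem 1 if $L=o(\sqrt n)$ and Theorem 3 if $L\ge c\sqrt n$.

If there is no such moment, then $\beta_n=-\log\mathrm P(X\le-\sqrt n)$ is $o(n)$ along a subsequence, while $\beta_n\ge c\sqrt n$ by (2.1). Take $L=\sqrt{n\beta_n}$ on that subsequence. Then (3.2) with $m=1$ gives $\Psi(L)\le(\frac12+o(1))L$. By Theorem 3 the size is at least $\alpha^{1/2+o(1)}$ there.

For (c), note that $\tilde p=0$ exactly when $\hat\sigma\bar X>\max X_i-\bar X$. Since $X^+$ is bounded, outside an event of probability $e^{-cn}$ we have

$$|\max X_i-\bar X-\omega|\le\varepsilon,\qquad|\hat\sigma^2-1-V|\le\varepsilon.$$

Apart from that event, $\{\tilde p=0\}$ lies between the two events $\{\bar X\sqrt{1+V}\ge(1\pm C\varepsilon)\omega\}$. Apply Lemma 4 and (3.5) with $L=(1\pm C\varepsilon)^2n\omega^2/2$, and let $\varepsilon\downarrow0$. □

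## 4. Bounds for bootstrap and saddlepoint tails.

### 4.1. Smooth functions of means.

The first proof is an application of Cramér's method of exponential tilting.

PROOF OF LEMMA 1. Center $G_n$ at its mean, and write $g_n(x)=g(\mu_n+x;\mu_n,\Sigma_n)$. Let $K$ be the cumulant generating function of the centered distribution. For $|t|\le C\rho$ we have $b|t|\to0$. The derivatives of $K$ up to order four are therefore bounded, and those of order five are $O(b)$.

Put $\ell=g_n'(0)$ and $\chi=(\Sigma_n\ell)^Tg_n''(0)\Sigma_n\ell$, and let $\kappa$ be the third cumulant of $\ell^TY$. For $0\le\theta\le C\rho$ take

$$t=\theta\ell+\theta^2g_n''(0)\Sigma_n\ell.$$

Taylor expansion gives

$$\begin{aligned}
g_n(K'(t))&=\theta+\tfrac12(\kappa+3\chi)\theta^2+d_1\theta^3+o(\theta^3),\\
t^TK'(t)-K(t)&=\tfrac12\theta^2+(\tfrac13\kappa+\chi)\theta^3+d_2\theta^4+o(\theta^4),\\
t&=\theta g_n'(K'(t))+O(\theta^3).
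\end{aligned}$$

The constants $d_1$ and $d_2$ depend only on $F$ and $g$, because the moments up to order four and the derivatives of $g_n$ up to order three converge. By continuity we can choose $\theta\sim a$ so that $g_n(K'(t))=a$. Since $\gamma(G_n)=\kappa/6+\chi/2$, eliminating $\theta$ gives

$$H:=t^TK'(t)-K(t)=\tfrac12a^2-\gamma(G_n)a^3-\gamma_4a^4+o(a^4), \tag{4.1}$$

where $\gamma_4$ depends only on $F$ and $g$.

By (2.7), restricting to $|\bar Y|\le R'\rho$ changes the required probability by a negligible amount if $R'$ is large. Put $\Delta=\bar Y-K'(t)$ and $U=g_n'(K'(t))^T\Delta$. With $\mathrm E_t$ denoting expectation under the tilted distribution, the restricted probability is

$$e^{-nH}\,\mathrm E_t\big[e^{-nt^T\Delta};\ g_n(\bar Y)\ge a,\ |\bar Y|\le R'\rho\big]. \tag{4.2}$$

For $|\bar Y|\le R'\rho$ we have

$$g_n(\bar Y)=a+U+O(|\Delta|^2+n^{-1}),\qquad nt^T\Delta=n\theta U+O(\rho\sqrt n|\Delta|). \tag{4.3}$$

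The integrand in (4.2) is thus at most $\exp\{C\rho(1+n|\Delta|^2)\}$. By (2.7), $\mathrm P_t(\sqrt n|\Delta|>y)\le Ce^{-cy^2}$ for $y\le Cn^{1/4}$. So the region $\sqrt n|\Delta|>\log n$ contributes $o(1/n)$ to the expectation.

In the remaining region the integrand is $(1+o(1))e^{-n\theta U}$, and the event $g_n(\bar Y)\ge a$ lies between the events $U\ge\pm C(\log n)^2/n$. The variable $\sqrt nU$ is a normalized sum whose terms have variance tending to $1$ and bounded third absolute moments. On each of these two half-lines the function $e^{-n\theta U}$ has bounded variation. By the Berry–Esseen theorem, the expectation in (4.2) is

$$(1+o(1))\,h(y_n)+O\big((\log n)^2/\sqrt n\big),\qquad h(y)=e^{y^2/2}\{1-\Phi(y)\},$$

where $y_n=(1+o(1))\sqrt na$. Now $h(y_n)\sim h(\sqrt na)\ge c\rho$. The probability is therefore asymptotic to $e^{-nH}h(\sqrt na)$. Part (a) follows from (4.1), since $na^4$ is bounded.

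For (b) take $G_n=F'$. On the restricted region, $T'$ differs from the statistic just treated by $O(e^{-cb})$, which (4.3) allows for. Also $\gamma(F')-\gamma(F)=O(e^{-cb})$. Hence $\mathrm P(T'\ge a)\sim q(a)$.

In the main region the integrand in (4.2) is bounded, and the expectation is at least $c\rho$. Any event of tilted probability $o(\rho)$ thus has conditional probability $o(1)$ given $T'\ge a$.

The tilted sixth moments of $F'$ are bounded. By Chebyshev's inequality, the sample moments of order at most three are within $n^{-1/3}$ of their tilted expectations, except with tilted probability $O(n^{-1/3})=o(\rho)$. These expectations differ from the moments of $F_a$ by $O(a^2+e^{-cb})$. So, conditionally,

$$\gamma(\hat F')=\gamma(F_a)+o_p(\rho)=\gamma(F)+a\dot\gamma+o_p(\rho).\qquad\square$$

The remaining proofs use the standard entropy inequality. If $P_1$ has relative entropy $D$ with respect to $P_0$, then every event $\mathcal E$ with $P_1(\mathcal E)>0$ satisfies

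$$-\log P_0(\mathcal E)\le(D+\log2)/P_1(\mathcal E). \tag{4.4}$$

PROOF OF LEMMA 2. Resample with probabilities $w_i/n$, where

$$w_i=1+(1-\eta)\tau(\xi_i-\bar\xi)/\sigma_\xi .$$

We have $\xi_i\ge-B$ and $|\xi_i-\bar\xi|\le\sqrt n\sigma_\xi$, so $1-o(1)\le w_i\le1+\sqrt{2L}$. The relative entropy of the whole resample with respect to uniform resampling is

$$\sum(w_i\log w_i-w_i+1)\le\frac{\sum(w_i-1)^2}{2\min w_i}=(1+o(1))(1-\eta)^2L .$$

The new weights raise the mean of $\xi$ by exactly $(1-\eta)\tau\sigma_\xi$. They do not raise the mean of $\zeta$, because $w_i\le1$ whenever $\zeta_i>0$. The variances of the two resampled means are at most $(1+\sqrt{2L})\sigma_\xi^2/n$ and $n^{-2}\sum\zeta_i^2$. Both are $o(\tau^2\sigma_\xi^2)$.

By the Cauchy–Schwarz inequality, the mean of $\bar Z$ moves by at most $\tau(\operatorname{tr}\hat\Sigma)^{1/2}$. Its total variance is at most $(1+\sqrt{2L})\operatorname{tr}\hat\Sigma/n=o(\tau^2\operatorname{tr}\hat\Sigma)$.

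Since $u^TX_i=\xi_i-\zeta_i$, Chebyshev's inequality shows that the event in the lemma has probability tending to $1$ under the new weights. Now apply (4.4). □

### 4.2. The empirical saddlepoint.

PROOF OF LEMMA 3. Fix $a$ at which $\hat Q$ is defined. Put

$$y_i=\hat tX_i-\hat K(\hat t),\qquad d_i=y_ie^{y_i}-e^{y_i}+1\ge0.$$

Then $\sum d_i=n\hat H(a)=r^2/2$. Also $(y_i^+)^2/2\le d_i$, so $y_i\le r$. For every real $y$,

$$y^2e^y\le(2+y^+)(ye^y-e^y+1).$$

For $y\le0$ this is $e^{-y}\ge1-y+y^2/2$. For $y\ge0$ it is $(2+y)e^{-y}\ge2-y$, which follows by differentiation. Therefore

$$n\hat t^2\hat K''(\hat t)\le\sum y_i^2e^{y_i}\le(1+r/2)r^2. \tag{4.5}$$

Thus $\psi^{-2}\le1+r/2$, and the argument of $\Phi$ in (2.3) is at most

$$r_1=r+\frac{\log(1+r/2)}{2r}.$$

We have $r_1\le r+\frac14$ and $r_1^2\le r^2+\log(1+r/2)+\frac1{16}$. Since $1-\Phi(r_1)\ge ce^{-r_1^2/2}/(1+r_1)$ and $r^2\le2n\log n$, it follows that

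$$\hat Q(a)\ge c(1+r)^{-3/2}e^{-r^2/2}\ge n^{-1}e^{-n\hat H(a)}.$$

If $a\le T$, Chernoff's bound gives $\tilde p\le\tilde Q(a)\le e^{-n\hat H(a)}\le n\hat Q(a)$. Taking the infimum over $a$ proves (a).

For (b), discard an event of probability $e^{-cn}$ so that $\max|X_i|\le n$ and each of $(-\infty,-c]$ and $[c,\infty)$ contains at least $cn$ observations. Then $\hat H$ increases continuously from $0$ to a limit of at least $-\log(1-c)$. Choose $a<a'$ with

$$n\hat H(a)=(1+\varepsilon)L,\qquad n\hat H(a')=(1+2\varepsilon)L.$$

The empirical distribution tilted at $a$ has relative entropy $\hat H(a)\to0$. By Pinsker's inequality it still gives mass at least $c/2$ to each of the two half-lines. Hence $\hat K''(\hat t)$ is bounded below by a positive constant. Also

$$\hat H(a)=\int_0^{\hat t}t\hat K''(t)\,dt\le n^2\hat t^2/2.$$

So $\psi\le Cn$. Since $r^2\gg\log n$, (2.3) gives $\hat Q(a)\le Cne^{-(1+\varepsilon)L}\le\alpha$.

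Under the tilt at $a'$, the log likelihood ratio of the resample has mean $(1+2\varepsilon)L$. By (4.5) its variance is $O(L^{3/2})$, so it exceeds $(1+\varepsilon)L$ with tilted probability tending to $1$.

This log likelihood ratio is $n\{t\bar Z-\hat K(t)\}$ for some $t>0$. It is increasing in $\bar Z$, and at $\bar Z=\bar X+\hat\sigma a$ it is at most $n\hat H(a)$. So the event $\bar Z\ge\bar X+\hat\sigma a$ also has tilted probability tending to $1$. By (4.4), $\tilde Q(a)\ge\alpha^{1+3\varepsilon}$.

Consequently $\tilde p\le\alpha^{1+4\varepsilon}$ forces $T>a$, and then $\hat p\le\hat Q(a)\le\alpha$. □

## REFERENCES

CHERNOZHUKOV, V. and CHETVERIKOV, D. (2026). High-dimensional moderate deviations and Gaussian bootstrap over rectangles. arXiv:2612.11551.

DELAIGLE, A., HALL, P. and JIN, J. (2011). Robustness and accuracy of methods for high dimensional data analysis based on Student's $t$-statistic. *J. Roy. Statist. Soc. Ser. B* **73** 283–301.

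FAN, J., HALL, P. and YAO, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? *J. Amer. Statist. Assoc.* **102** 1282–1288.

FIELD, C. and ROBINSON, J. (2013). Relative errors for bootstrap approximations of the serial correlation coefficient. *Ann. Statist.* **41** 1035–1053.

HALL, P. (1990). On the relative performance of bootstrap and Edgeworth approximations of a distribution function. *J. Multivariate Anal.* **35** 108–129.

HALL, P. (1992). *The Bootstrap and Edgeworth Expansion*. Springer, New York.

HARRIS, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* **56** 13–20.

JING, B. Y., FEUERVERGER, A. and ROBINSON, J. (1994). On the bootstrap saddlepoint approximations. *Biometrika* **81** 211–215.

LIU, W. and SHAO, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. *Ann. Statist.* **42** 2003–2025.

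NAGAEV, A. V. (1969). Integral limit theorems taking large deviations into account when Cramér's condition does not hold. I. *Theory Probab. Appl.* **14** 51–64.

PETROV, V. V. (1995). *Limit Theorems of Probability Theory*. Clarendon Press, Oxford.

ROBINSON, J. and SKOVGAARD, I. M. (1998). Bounds for probabilities of small relative errors for empirical saddlepoint and bootstrap tail approximations. *Ann. Statist.* **26** 2369–2394.

WOOD, A. T. A. (2000). Bootstrap relative errors and sub-exponential distributions. *Bernoulli* **6** 809–834.

WU, W., GUO, X. and ZHOU, W.-X. (2026). Cramér-type Gaussian and bootstrap approximations for maxima of self-normalized sums. arXiv:2612.20356.
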